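# Accepted beliefs under observation: probability, precision and bounded width

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability whose accepted beliefs stay deductively closed after every input must be big-stepped, and needs about one bit of precision or more per possible state. This paper studies inputs that are observations of variables. The possible states are the models of a knowledge base, written in a fixed finite constraint language that includes the facts $x=a$ over a finite domain. If the language has bounded width, every satisfiable base on $n$ variables has a probability, positive exactly on its models and with weights of polynomially many bits, whose accepted beliefs are closed after every observation. If the language lacks bounded width and contains all unary constraints, some bases require $2^{\Omega(n)}$ bits merely to keep accepted beliefs consistent. In propositional logic, polynomial precision thus suffices exactly for the Horn, dual Horn and Krom languages.

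## 1. INTRODUCTION

An agent who has both a probability and plain beliefs faces two demands. It should believe what is more likely than not, and it should believe the consequences of its beliefs. The lottery paradox (Kyburg 1961) shows that these demands can conflict. Dubois, Fargier and Prade (1998, 2004) studied when both can be met after every input. Possibility measures always meet them. A probability meets them only if it is *big-stepped*: apart from the last two, each state outweighs all less probable states together.

With $N$ possible states, some state then has probability at most $2^{1-N}$. Since $n$ Boolean variables can describe $2^n$ states, this generally excludes Bayesian networks of reasonable size.

The argument, however, relies on inputs such as "the true state is one of these three". A reasoning system more typically has a fixed body of knowledge and learns the values of some variables. Two questions arise:

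- for which kinds of knowledge can a probability of reasonable precision keep its accepted beliefs closed under all observations?
- how far can the inputs be enriched before exponential precision becomes necessary again?

We answer the first question for all finite-domain constraint languages that contain the unary constraints, and in particular for propositional languages with literals. **Polynomial precision suffices if and only if the language has bounded width**, that is, if and only if local propagation decides satisfiability. Otherwise the worst-case precision is exponential. The positive half does not need the unary constraints beyond facts. The negative half uses no complexity assumption. It applies to parity constraints, although these are tractable.

We answer the second question for propositional inputs. If the input may be any conjunction of constraints from a language with literals, polynomial precision suffices exactly for Horn and dual Horn languages.

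The closest earlier work is the paper of Dubois, Fargier and Prade (1998), together with the big-stepped semantics of Benferhat, Dubois and Prade (1999) and Snow (1999). All of these allow arbitrary inputs. Flaminio et al. (2025) characterize closure in a single context. Lin and Kelly (2012), Leitgeb (2017) and Mierzewski (2025) obtain closure by changing the acceptance rule or by letting its threshold move. Here the rule and the threshold stay fixed.

Our rankings are unique-maximum colourings (Even et al. 2003) of the hypergraph of observations. They recall the isolation lemma of Mulmuley, Vazirani and Vazirani (1987), but must work in all contexts at once. For perfect matchings, such weightings were constructed by Datta, Kulkarni and Roy (2010) in the planar bipartite case, and a lower bound is due to Kane, Lovett and Rao (2019). Our algebraic tool is Brady's (2022) theory of stable subalgebras, which Yoshida (2026) has applied to property testing. The main new step is to rank a state by the largest subproblem in which it is stable.

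Section 2 fixes the setting. Section 3 constructs the probabilities, and Section 4 proves the lower bound. Section 5 states the resulting dichotomy, then treats stratified knowledge and richer inputs.

## 2. BACKGROUND

### 2.1 ACCEPTED BELIEFS AND OBSERVATIONS

The variables $x_1,\dots,x_n$ range over a finite domain $D$ with $q\ge2$ elements. Let $S\subseteq D^n$ be a nonempty set of possible states. Events are subsets of $S$.

An *observation* $\sigma$ assigns values $\sigma_i$ to some of the variables, possibly none. For $R\subseteq D^n$, let $R[\sigma]$ be the set of states of $R$ that agree with $\sigma$. Unless stated otherwise, a *context* is a nonempty set $S[\sigma]$.

A confidence function is a monotone map $f$ from events to $[0,1]$ with $f(\emptyset)=0$ and $f(S)=1$. Fix odds $\lambda\ge1$.

**Definition 1.** *An event $A$ is accepted in context $C$ if*
$$f(A\cap C)>\lambda\,f(\bar A\cap C).$$
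*The function $f$ is observation-tolerant if, in every context, the intersection of two accepted events is accepted.*

For $\lambda=1$ this is the acceptance rule of Dubois, Fargier and Prade. For a probability it reads $P(A\mid C)>\lambda/(1+\lambda)$, so every threshold in $[1/2,1)$ is covered. For a belief function it corresponds to geometric conditioning.

Supersets of accepted events are accepted, so Definition 1 amounts to deductive closure. The empty event is never accepted. Closure therefore implies *consistency*, meaning that the accepted events have a common state.

**Definition 2.** *The precision of a confidence function that is positive on every state of $S$ is*
$$\beta(f)=\max_{s\in S}\ \log_2\frac1{f(\{s\})}.$$

Precision bounds the size of the usual representations from below. Suppose $P$ is given by a Bayesian or Markov network whose rational table entries take $\ell$ bits in all. Every nonzero product of entries, one from each table, lies in $[2^{-\ell},2^\ell]$. Hence
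$$\beta(P)\le2\ell+n\log_2q.\tag{1}$$

### 2.2 CONSTRAINT LANGUAGES

A *language* $\Gamma$ is a finite set of relations on $D$. **We always assume that it contains the facts $x=a$, for $a\in D$.** A *base* in $\Gamma$ is a conjunction of relations from $\Gamma$ applied to variables, with repetitions allowed. From now on, $S$ is the set of models of a satisfiable base. Constants in asymptotic notation may depend on the language and on $\lambda$.

A language is *conservative* if it contains every nonempty proper subset of $D$ as a unary relation. Every propositional language, where $D=\{0,1\}$, is conservative. A language has *bounded width* if, for some $k$, enforcing local consistency on $k$ variables at a time refutes every unsatisfiable base (Feder and Vardi 1998).

A *polymorphism* of $\Gamma$ is an operation on $D$ that preserves every relation of $\Gamma$ when applied coordinatewise. Let $\mathbf D$ be the algebra on $D$ with these operations. It is idempotent, because $\Gamma$ contains the facts. The set $S$ and all its contexts are subalgebras of $\mathbf D^n$.

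An idempotent algebra is called *affine* here if its operations have the form $\sum_i r_ix_i$, with $\sum_i r_i=1$, in some module on its universe. We use two standard results.

**Fact 1** (Larose and Zádori 2007; Valeriote 2009; Barto and Kozik 2014). *$\Gamma$ lacks bounded width if and only if some quotient of a subalgebra of $\mathbf D$ has at least two elements and either is affine or has only projections as operations.*

**Fact 2** (Geiger 1968). *Every nonempty relation preserved by all polymorphisms of $\Gamma$ can be defined from $\Gamma$ by conjunction, equality and existential quantification.*

## 3. ISOLATING RANKINGS

**Definition 3.** *A ranking $r:X\to\{0,\dots,L-1\}$ of a set $X\subseteq D^n$ is isolating if every nonempty $X[\sigma]$ has exactly one state of least rank. We say that it has $L$ levels.*

The usual translation of ranks into orders of magnitude (Spohn 1988) turns such a ranking into a probability.

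**Proposition 1.** *Let $r$ be an isolating ranking of $S$ with $L$ levels, and let $W=\lceil\lambda\rceil q^n$. The probability with integer weights $W^{L-1-r(s)}$ is observation-tolerant and has precision at most $L\log_2W$. In each context it accepts exactly the events that contain the state of least rank.*

**Proof:** In a context, the state of least rank weighs at least $W$ times as much as any other state. There are fewer than $q^n$ others, so it weighs more than $\lambda$ times their total. An event is therefore accepted if and only if it contains this state. The total weight of $S$ is at most $W^L$, and every weight is at least 1. ∎

### 3.1 EXAMPLES

A propositional language is *Horn*, *dual Horn* or *Krom* if its relations are all closed under $\wedge$, all closed under $\vee$, or all closed under ternary majority, respectively. These correspond to Horn clauses, dual Horn clauses and clauses with at most two literals (Schaefer 1978).

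For a Horn base, let $V(s)$ be the set of variables true in $s$. Each context has a least model $s^*$, and $V(s^*)\subseteq V(s)$ for every $s$ in that context. The dual Horn case is symmetric.

For a Krom base, fix a model $p$ and let $V(s)$ be the set of variables on which $s$ differs from $p$. If $s,s'$ lie in a context, so does the majority $u$ of $s,s',p$, and $V(u)=V(s)\cap V(s')$. Again some state $s^*$ of the context has a least set $V(s^*)$. This is the familiar nearest-point property of median algebras.

In all three cases, $|V(s)|$ is an isolating ranking. Put
$$P(s)\propto\varepsilon^{|V(s)|},\qquad \varepsilon=\frac1{2\lceil\lambda\rceil n}.\tag{2}$$
Relative to $s^*$, the other states of a context weigh at most $(1+\varepsilon)^n-1<1/\lambda$ in total. Thus $P$ is observation-tolerant and has precision $O(n\log n)$. It is a distribution of independent variables conditioned on the base.

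Over larger domains, a language of bounded width need have neither a semilattice nor a majority polymorphism, so neither recipe applies. The general construction recovers a version of each and uses them in succession.

### 3.2 STABLE STATES

For the rest of Section 3, $\Gamma$ has bounded width. Let $\mathcal V$ be the class of nonempty finite algebras obtained from $\mathbf D$ by finite products, subalgebras and homomorphic images. By Fact 1 and Zhuk (2021, Corollaries 4.2.1 and 4.3.1), it is an affine-free class of idempotent Taylor algebras. This is the hypothesis of the following result.

**Fact 3** (Brady 2022, Definition 3.15.1, Proposition 3.15.5 and Theorem 3.15.6). *There is a relation $B\prec A$ on $\mathcal V$, read "$B$ is a stable subalgebra of $A$", with the following properties.*

- *(S1) If $B\prec A$, then $B$ is a subalgebra of $A$. If $C\prec B\prec A$, then $C\prec A$.*
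- *(S2) If $B,C\prec A$ and $B\cap C\ne\emptyset$, then $B\cap C\prec B$.*
- *(S3) Under a surjective homomorphism, images and preimages of stable subalgebras are stable.*
- *(S4) Three pairwise intersecting stable subalgebras of $A$ have a common element.*
- *(S5) Every $A$ has an element $a$ with $\{a\}\prec A$.*

Fix such a relation. Applying (S5) and (S3) to the one-element quotient gives $A\prec A$. By (S1) and (S2), nonempty intersections of stable subalgebras are stable. Property (S4) extends to any finite family $B_1,\dots,B_k$: the sets $B_i\cap B_k$, for $i<k$, are stable and intersect pairwise, so induction applies.

For a nonempty subalgebra $R$ of $\mathbf D^n$, let $R_i$ be its projection on $x_i$. Its set of *stable states* is
$$\mathrm{St}(R)=\{s\in R:\{s\}\prec R\}\ne\emptyset.$$
A *compromise* of three states is a state that, at every variable where at least two of them agree, takes that common value.

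The next proposition follows directly from the axioms. Yoshida (2026) makes similar observations about stable elements.

**Proposition 2.** *Let $R$ be a nonempty subalgebra of $\mathbf D^n$.*

*(a) If $s\in\mathrm{St}(R)$, then $\{s_i\}\prec R_i$ for every $i$.*

*(b) If $R[\sigma]\neq\emptyset$ and $\{\sigma_i\}\prec R_i$ for every observed variable, then $\mathrm{St}(R[\sigma])=R[\sigma]\cap\mathrm{St}(R)$.*

*(c) Any three states of $\mathrm{St}(R)$ have a compromise in $\mathrm{St}(R)$.*

**Proof:** Part (a) is (S3) for the projection $R\to R_i$.

For (b), each set $R[x_i=\sigma_i]$ is stable in $R$ by (S3). Hence their intersection $R[\sigma]$ is stable. A state stable in $R[\sigma]$ is then stable in $R$ by (S1). A state of $R[\sigma]$ that is stable in $R$ is stable in $R[\sigma]$ by (S2).

For (c), consider the sets $R[x_i=a]$ such that at least two of the three states have value $a$ at $x_i$. They are stable by (a) and (S3). Any two of them share one of the three states. Their intersection, taken to be $R$ if there are no such sets, is therefore nonempty and stable. Any of its stable states is a compromise, and is stable in $R$. ∎

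The Krom recipe can be iterated on any set with property (c).

**Proposition 3.** *Let $X\subseteq D^n$ be nonempty, and suppose any three states of $X$ have a compromise in $X$. Then $X$ has an isolating ranking with $(n+1)^{q-1}$ levels.*

**Proof:** We construct partitions $\mathcal P_0=\{X\},\mathcal P_1,\dots,\mathcal P_{q-1}$. In each block $Y$ of $\mathcal P_{j-1}$, choose a pivot $p^Y\in Y$. For $s\in Y$, put
$$I_j(s)=\{i:s_i=p^Y_i\},\qquad r_j(s)=n-|I_j(s)|.$$
Split every block according to the value of $I_j$ to obtain $\mathcal P_j$.

On a new block, each variable either is constant or avoids the pivot's value. By induction, each variable takes at most $q-j$ values on a block of $\mathcal P_j$. The blocks of $\mathcal P_{q-1}$ are thus singletons.

Rank the states lexicographically by $(r_1,\dots,r_{q-1})$. Given $Z_0=X[\sigma]\ne\emptyset$, let $Z_j$ be the set of minimizers of $r_j$ in $Z_{j-1}$. We claim that each $Z_j$ has the form $X[\tau]$ and lies in one block of $\mathcal P_j$.

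This holds for $j=0$. Suppose that $Z_{j-1}=X[\tau]$ lies in the block $Y$, and take $s,s'\in Z_j$. Let $u\in X$ be a compromise of $s,s',p^Y$. Both $s$ and $s'$ agree with $\tau$, so $u\in Z_{j-1}$. Moreover,
$$I_j(u)\supseteq I_j(s)\cup I_j(s').$$
Since $s$ and $s'$ minimize $r_j$, it follows that $I_j(s)=I_j(s')$. So $I_j$ has a constant value $I$ on $Z_j$, and $Z_j$ lies in one block of $\mathcal P_j$. By minimality again, $Z_j$ consists of all states of $X[\tau]$ that agree with $p^Y$ on $I$. This proves the claim.

In particular, $Z_{q-1}$ is a singleton. ∎

### 3.3 LANGUAGES OF BOUNDED WIDTH

Propositions 2 and 3 handle contexts that contain a stable state of $S$. Other observations can exclude all those states. One could choose new pivots in each such context, but a ranking assigns one rank to each state and cannot depend on which variables were observed. We therefore need a way to recover suitable pivots from the state alone.

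**Definition 4.** *A frame is a nonempty set $R=S\cap(U_1\times\dots\times U_n)$, where the $U_i$ are subalgebras of $\mathbf D$. Its size is $\|R\|=\sum_i|R_i|$. A frame $R$ explains a state $s$ if $s\in\mathrm{St}(R)$.*

A frame is a subalgebra of $\mathbf D^n$ and satisfies $R=S\cap\prod_iR_i$. Strict inclusion between frames therefore strictly increases size. Sizes lie between $n$ and $qn$. Every state $s\in S$ is explained at least by the frame $\{s\}$.

**Proposition 4.** *Let $C$ be a context, and let $R$ be a frame that explains some state of $C$. Then there is a frame $R'\supseteq R\cup C$ such that*
$$C\cap\mathrm{St}(R')=\mathrm{St}(C).$$

**Proof:** Write $C=S[\sigma]$, and let $s\in C$ be explained by $R$. Keep the restrictions of $R$ only on the observed variables:
$$R'=\{u\in S:\ u_i\in R_i\text{ for every variable }x_i\text{ observed by }\sigma\}.$$
This is a frame containing $R$. For each observed variable, $\sigma_i=s_i\in R_i$. Hence $C\subseteq R'$ and $R'[\sigma]=C$.

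For each observed variable we also have $R'_i=R_i$, because $R\subseteq R'$ and $R'_i\subseteq R_i$. Proposition 2(a) gives $\{\sigma_i\}\prec R_i=R'_i$. Now apply Proposition 2(b) to $R'$. ∎

**Theorem 1.** *Let $\Gamma$ have bounded width over a domain of size $q$. For every satisfiable base in $\Gamma$ on $n$ variables, the set $S$ of models has an isolating ranking with at most $(q-1)(n+1)^q$ levels. Consequently, there is an observation-tolerant probability with support $S$, given by integer weights of $O(n^{q+1})$ bits and having precision $O(n^{q+1})$.*

**Proof:** Fix a linear order on frames. For $s\in S$, let $e(s)$ be the largest size of a frame explaining $s$. Let $F(s)$ be the first frame of that size that explains $s$.

For every frame $F$, Propositions 2(c) and 3 provide an isolating ranking $r_F$ of $\mathrm{St}(F)$. Rank $S$ lexicographically by
$$\bigl(qn-e(s),\ r_{F(s)}(s)\bigr).$$
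This uses at most $((q-1)n+1)(n+1)^{q-1}\le(q-1)(n+1)^q$ levels.

Let $C=S[\sigma]$ be a context, and put $e^*=\max_{s\in C}e(s)$. Consider any frame $R$ of size $e^*$ that explains some state of $C$. The frame $R'$ of Proposition 4 explains every state of the nonempty set $\mathrm{St}(C)$. Thus $\|R'\|\le e^*$, and $R\subseteq R'$ forces $R'=R$. We conclude that **the states of $C$ explained by $R$ are exactly those of $\mathrm{St}(C)$**.

This holds for every such $R$, and it has two consequences. First, the states of $C$ with $e(s)=e^*$ are exactly those of $\mathrm{St}(C)$. Second, these states all have the same explaining frames of size $e^*$, so $F(s)$ is the same frame $F$ for all of them.

The minimizers of the first component in $C$ are therefore
$$\mathrm{St}(C)=C\cap\mathrm{St}(F)=\mathrm{St}(F)[\sigma].$$
On this set the second component is $r_F$, which has a unique minimizer. The ranking is isolating, and Proposition 1 gives the probability. ∎

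## 4. UNAVOIDABLE LOTTERIES

A confidence function is *superadditive* if $f(A\cup B)\ge f(A)+f(B)$ for disjoint $A,B$. Probabilities and belief functions are superadditive.

Fix an integer $m$ with $2^m-1\ge2\lambda$. For $\lambda=1$, take $m=2$. A *box* in $X^m$ is a product $\{u_1,v_1\}\times\dots\times\{u_m,v_m\}$ with $u_j\ne v_j$ for all $j$.

The next proposition applies to any family of contexts. Its counting step is a standard form of the box theorem of Erdős (1964).

**Proposition 5.** *Let $E(w)$, for $w\in X^m$, be pairwise disjoint nonempty events, and suppose that their union over any box is a context. Let $f$ be superadditive and positive on every state. If its accepted beliefs are consistent in all these contexts, then*
$$\beta(f)\ge(|X|/m)^{2^{-m}}-1.$$

**Proof:** Suppose the bound fails. Colour $w$ by $\lfloor\log_2(1/f(E(w)))\rfloor$. There are at most $\beta(f)+1$ colours, so some colour class $B$ has density $\delta$ with $\delta^{2^m}>m/|X|$.

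Choose all $u_j,v_j$ independently and uniformly in $X$. Let $p_j$ be the probability that
$$\{u_1,v_1\}\times\dots\times\{u_j,v_j\}\times\{u_{j+1}\}\times\dots\times\{u_m\}\subseteq B.$$
Then $p_0=\delta$. Given the choices in the other coordinates, the conditions on $u_{j+1}$ and $v_{j+1}$ are independent and equally likely. Cauchy–Schwarz therefore gives $p_{j+1}\ge p_j^2$, so $p_m\ge\delta^{2^m}$. The probability that $u_j=v_j$ for some $j$ is at most $m/|X|$. Hence $B$ contains a box.

Let $C$ be the context of this box. For some $c>0$, all its $2^m$ events have confidence in $(c/2,c]$. Each of them satisfies
$$f(C\setminus E(w))>(2^m-1)\,c/2\ge\lambda c\ge\lambda f(E(w)).$$
So all the events $C\setminus E(w)$, for $w$ in the box, are accepted in $C$. Their intersection is empty, a contradiction. ∎

To apply this, we need many solutions, any two of which can be singled out by an observation. Intersecting codes (Cohen and Lempel 1985) have this property. We need a version with a linear number of short constraints.

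**Proposition 6.** *There is $\alpha>0$ with the following property. For every large $n$, some system of at most $n$ equations of the forms $x\oplus y\oplus z=0$ and $x=0$, in at most $n$ Boolean variables, has at least $2^{\alpha n}$ solutions. Moreover, for any distinct solutions $u,v$, no third solution agrees with them wherever they agree with each other.*

**Proof:** We start from asymptotically good low-density parity-check codes (Gallager 1963). There are constants $\rho,\delta>0$ such that, for every large $\ell$, some binary linear code of length $\ell$ has dimension at least $\rho\ell$ and distance at least $\delta\ell$, and is defined by $O(\ell)$ checks of bounded length.

There is a graph on the $\ell$ coordinates, with $O(\ell)$ edges, in which any two disjoint sets of size at least $\delta\ell$ are joined by an edge. Indeed, $\lceil2\ell/\delta^2\rceil$ independent random pairs fail to achieve this with probability at most $3^\ell e^{-2\ell}<1$.

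For each edge $ij$, add a variable $y_{ij}=x_i\oplus x_j$. Split the checks into equations of the required forms by naming their partial sums. The system has $O(\ell)$ variables and equations, and each codeword extends to exactly one solution. Take $\ell$ to be a sufficiently small constant fraction of $n$.

Suppose a third solution $z$ agrees with $u,v$ wherever they agree. Then $u\oplus z$ and $v\oplus z$ are nonzero solutions with disjoint supports. On the original coordinates, both supports have size at least $\delta\ell$, so an edge $ij$ joins them. But then $y_{ij}=1$ in both solutions, a contradiction. ∎

The following is a known consequence of Facts 1 and 2. We include the short proof.

**Proposition 7.** *Let $\Gamma$ be conservative and lack bounded width. There are distinct values $a_0,a_1\in D$ such that, reading them as 0 and 1, the relation $x\oplus y\oplus z=0$ is definable from $\Gamma$ by conjunction and existential quantification.*

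**Proof:** Take the quotient given by Fact 1, and choose $a_0,a_1$ in different classes. Since $\Gamma$ is conservative, $\{a_0,a_1\}$ is a subalgebra, and it embeds in that quotient. We show that every polymorphism acts on this pair as a sum modulo 2 of some of its arguments.

This is clear in the case of projections. In the affine case, identify $a_0,a_1$ with their images and put $d=a_1-a_0\ne0$. Consider an operation $\sum_ir_ix_i$. Evaluating it with just one argument equal to $a_1$ gives $r_id\in\{0,d\}$. Let $J=\{i:r_id=d\}$, which is nonempty by idempotence. If $|J|=1$, the operation is a projection on the pair. If $|J|\ge2$, setting two arguments in $J$ to $a_1$ gives $2d\in\{0,d\}$, so $2d=0$. The operation is then the sum modulo 2 over $J$.

The parity relation is thus preserved by all polymorphisms, and Fact 2 supplies a definition. Equalities can be removed by substitution, since the relation does not force any two of its arguments to be equal. ∎

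**Theorem 2.** *Let $\Gamma$ be conservative and lack bounded width, and fix $\lambda\ge1$. There is $\gamma>0$ such that, for every large $n$, some satisfiable base in $\Gamma$ with $n$ variables and $O(n)$ constraints has the following property. Every superadditive confidence function on its models that is positive on each model and has precision at most $2^{\gamma n}$ accepts inconsistent beliefs after some observation.*

**Proof:** Suppose the definition from Proposition 7 uses $g$ quantified variables, and put $n'=\lfloor n/(m(g+1))\rfloor$. Take $m$ disjoint copies of the system of Proposition 6 for $n'$. Let $X$ be the solution set of one copy.

Restrict the variables of these copies to $\{a_0,a_1\}$. Replace each parity equation by its definition, using fresh auxiliary variables. Pad to $n$ variables with variables fixed by facts.

For $w\in X^m$, let $E(w)$ be the set of models whose restriction to the $m$ copies is $w$. These events are nonempty and partition $S$. Given a box, observe in copy $j$ the values on which $u_j$ and $v_j$ agree. By Proposition 6, the resulting context is exactly the union of the events of the box.

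Proposition 5, with $|X|\ge2^{\alpha n'}$, completes the proof. ∎

The inconsistent beliefs can be very simple. Choose in each copy one variable on which $u_j$ and $v_j$ differ. The values of these $m$ variables identify the events of the box. For $\lambda=1$, the agent therefore accepts all four of $x\vee y$, $x\vee\neg y$, $\neg x\vee y$ and $\neg x\vee\neg y$.

## 5. THE RANGE OF COMPATIBILITY

For a satisfiable base, consider the infimum of the precisions of observation-tolerant probabilities whose support is its set of models. Let $\beta_\Gamma(n)$ be the largest such value over bases in $\Gamma$ on $n$ variables.

**Theorem 3.** *For every conservative language $\Gamma$ over a domain of size $q$, and every fixed $\lambda\ge1$,*
$$\beta_\Gamma(n)=\begin{cases}O(n^{q+1})&\text{if }\Gamma\text{ has bounded width},\\ 2^{\Theta(n)}&\text{otherwise.}\end{cases}$$
*The same holds if closure is weakened to consistency. It also holds for belief functions, under geometric conditioning, that give positive mass to each individual model.*

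**Proof:** Theorems 1 and 2 give the polynomial upper bound and the exponential lower bound. Any injective ranking is isolating, so Proposition 1 gives an upper bound of $2^{O(n)}$ for every language. The variants follow because closure implies consistency, probabilities are belief functions, and belief functions are superadditive. ∎

**Corollary 1.** *Let $\Gamma$ be a propositional language containing the literals. Every satisfiable base in $\Gamma$ has an observation-tolerant probability with support its models, given by a Markov network of polynomial bit size with rational entries, if and only if $\Gamma$ is Horn, dual Horn or Krom. Otherwise some bases require networks of $2^{\Omega(n)}$ bits.*

**Proof:** In the three listed cases, use (2). In all other cases, every polymorphism is a sum modulo 2 of some of its arguments (Post 1941). Fact 1 then excludes bounded width, and Theorem 2 and (1) apply. ∎

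No such restriction affects possibility theory. The possibility measure equal to 1 on every nonempty event has closed beliefs in every context, for every base.

The probabilities constructed so far accept a complete description of one state in each context. Families of them also represent suspension of judgement and the revision of defeasible knowledge.

A *stratified base* consists of hard constraints followed by $h$ strata of decreasing priority, all jointly satisfiable. Let $S^j$ be the set of models of the hard constraints and the first $j$ strata, so that $S=S^0\supseteq\dots\supseteq S^h$. After an observation $\sigma$, possibilistic inference believes $A$ when $S^j[\sigma]\subseteq A$, where $j$ is largest with $S^j[\sigma]\ne\emptyset$ (Dubois, Lang and Prade 1994).

The next result is a counterpart, for observations and with polynomial precision, of the big-stepped semantics of Benferhat, Dubois and Prade (1999).

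**Theorem 4.** *Consider a stratified base in a language of bounded width. There is a family of observation-tolerant probabilities with support $S$ and precision $O((h+1)n^{q+1})$ with the following property. After any observation compatible with $S$, an event is believed by possibilistic inference if and only if every member of the family accepts it.*

**Proof:** Theorem 1 gives an isolating ranking $r^j$ of each $S^j$. Let $j(s)$ be the largest $j$ with $s\in S^j$.

For $z\in S$, modify $r^{j(z)}$ by placing $z$ strictly first. This preserves isolation and adds at most one level. Rank $S$ lexicographically by $(h-j(s),r^{j(s)}(s))$.

Given $\sigma$, let $j$ be largest with $S^j[\sigma]\ne\emptyset$. The first component selects $S^j[\sigma]$, and the second selects one state of that set. The ranking is thus isolating. Let $P_z$ be its probability from Proposition 1.

The selected state is $z$ whenever $z\in S^j[\sigma]$. As $z$ ranges over $S$, the selected states therefore range over exactly $S^j[\sigma]$. So all the $P_z$ accept $A$ if and only if $S^j[\sigma]\subseteq A$. ∎

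We finally allow inputs richer than observations. The probability must now be chosen before the constraints are known.

**Theorem 5.** *Let $\Lambda$ be a propositional language containing the literals. Take $S=\{0,1\}^n$, and take as contexts the model sets of all satisfiable bases in $\Lambda$ on these variables. If $\Lambda$ is Horn or dual Horn, some probability with support $S$ and precision $O(n\log n)$ has closed accepted beliefs in all contexts. Otherwise, every probability with support $S$ and consistent accepted beliefs in all contexts has precision $2^{\Omega(n)}$.*

**Proof:** In the Horn case, every context has a least model. The argument for (2) then applies to the distribution of independent variables on the whole cube. The dual Horn case is symmetric.

Suppose $\Lambda$ is neither. Some relation contains tuples $s,s'$ but not $s\wedge s'$. Substitute $x$ in the positions where $(s_i,s'_i)=(1,0)$, and $y$ in those where $(s_i,s'_i)=(0,1)$. Fill the other positions with their common values, using two variables that the input fixes to 0 and 1. The resulting constraint allows $(1,0)$ and $(0,1)$ and excludes $(0,0)$. Dually, we obtain a constraint that allows the same two pairs and excludes $(1,1)$. Inputs can thus express $x\ne y$.

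Put $\ell=\lfloor(n-2)/(2m)\rfloor$ and $X=\{0,1\}^\ell$. Form $m$ blocks, each with variables $x_1,\dots,x_\ell$ and $x'_1,\dots,x'_\ell$. All the inputs we use impose $x_i\ne x'_i$ and fix the variables outside the blocks to the same values. For $w\in X^m$, let $E(w)$ consist of the single state that satisfies these conditions and whose unprimed variables equal $w$.

Given distinct $u,v\in X$ for a block, fix the coordinates on which they agree. For coordinates $i,k$ on which they differ, impose $x_i\ne x_k$ if $u_i\ne u_k$, and $x_i\ne x'_k$ otherwise. Exactly $u$ and $v$ remain. Every box therefore gives a context, and Proposition 5 applies. ∎

## 6. SUMMARY AND CONCLUSIONS

When inputs are observations, the cost of combining probability with deductive closure depends on the language of the background knowledge. For conservative languages it is polynomial exactly when local propagation decides satisfiability. For the other conservative languages, some bases force every probability of subexponential precision that is positive on all their models into a lottery paradox, at any fixed threshold.

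In propositional logic, Horn and dual Horn constraints can serve both as knowledge and as inputs. General Krom constraints can serve only as knowledge, and parity constraints as neither. Where polynomial precision fails, the contrast that Dubois, Fargier and Prade drew between possibility and probability becomes an exponential gap in the size of network representations.

Two matters remain open. Our lower bound assumes conservativity. Linear equations modulo 5 are a test case for removing this assumption, since an observation cannot leave exactly two solutions. Also, outside the propositional case, Theorem 1 bounds the length of the weights but does not give an efficient way to compute them.

## References

L. Barto, M. Kozik (2014). Constraint satisfaction problems solvable by local consistency methods. *Journal of the ACM*, 61(1).

S. Benferhat, D. Dubois, H. Prade (1999). Possibilistic and standard probabilistic semantics of conditional knowledge bases. *Journal of Logic and Computation*, 9(6), 873–895.

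Z. Brady (2022). *Notes on CSPs and Polymorphisms*. arXiv:2210.07383.

G. Cohen, A. Lempel (1985). Linear intersecting codes. *Discrete Mathematics*, 56, 35–43.

S. Datta, R. Kulkarni, S. Roy (2010). Deterministically isolating a perfect matching in bipartite planar graphs. *Theory of Computing Systems*, 47, 737–757.

D. Dubois, H. Fargier, H. Prade (1998). Comparative uncertainty, belief functions and accepted beliefs. *Proc. 14th Conf. on Uncertainty in Artificial Intelligence*. arXiv:1301.7371.

D. Dubois, H. Fargier, H. Prade (2004). Ordinal and probabilistic representations of acceptance. *Journal of Artificial Intelligence Research*, 22, 23–56.

D. Dubois, J. Lang, H. Prade (1994). Possibilistic logic. In *Handbook of Logic in Artificial Intelligence and Logic Programming*, vol. 3, Oxford University Press, 439–513.

P. Erdős (1964). On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2, 183–190.

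G. Even, Z. Lotker, D. Ron, S. Smorodinsky (2003). Conflict-free colorings of simple geometric regions with applications to frequency assignment in cellular networks. *SIAM Journal on Computing*, 33(1), 94–136.

T. Feder, M. Vardi (1998). The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing*, 28(1), 57–104.

T. Flaminio, L. Godo, R. Pino Pérez, L. Subirana (2025). On Lockean beliefs that are deductively closed and minimal change. arXiv:2507.06042.

R. Gallager (1963). *Low-Density Parity-Check Codes*. MIT Press.

D. Geiger (1968). Closed systems of functions and predicates. *Pacific Journal of Mathematics*, 27, 95–100.

D. Kane, S. Lovett, S. Rao (2019). The independence number of the Birkhoff polytope graph, and applications to maximally recoverable codes. *SIAM Journal on Computing*, 48(4).

H. Kyburg (1961). *Probability and the Logic of Rational Belief*. Wesleyan University Press.

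B. Larose, L. Zádori (2007). Bounded width problems and algebras. *Algebra Universalis*, 56, 439–466.

H. Leitgeb (2017). *The Stability of Belief*. Oxford University Press.

H. Lin, K. Kelly (2012). Propositional reasoning that tracks probabilistic reasoning. *Journal of Philosophical Logic*, 41, 957–981.

K. Mierzewski (2025). Probabilistically stable revision and comparative probability: a representation theorem and applications. arXiv:2509.02495.

K. Mulmuley, U. Vazirani, V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7, 105–113.

E. Post (1941). *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.

T. Schaefer (1978). The complexity of satisfiability problems. *Proc. 10th ACM Symposium on Theory of Computing*, 216–226.

P. Snow (1999). Diverse confidence levels in a probabilistic semantics for conditional logics. *Artificial Intelligence*, 113, 269–279.

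W. Spohn (1988). Ordinal conditional functions: a dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics*, vol. 2, Kluwer, 105–134.

M. Valeriote (2009). A subalgebra intersection property for congruence distributive varieties. *Canadian Journal of Mathematics*, 61(2), 451–464.

Y. Yoshida (2026). Bounded-width CSPs are testable with sublinear queries in the bounded-degree model. arXiv:2612.05371.

D. Zhuk (2021). Strong subalgebras and the constraint satisfaction problem. *Journal of Multiple-Valued Logic and Soft Computing*, 36. arXiv:2005.00593.
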